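\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof for SAGA with Arbitrary Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of \citet{QQR} that SAGA converges linearly on smooth,
strongly convex finite sums under any proper sampling and any bias-correcting
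random vector. We prove it, with the same Lyapunov function, stepsizes and rate,
in half a page and with no auxiliary lemmas. The second moment of the step is
controlled by the sum of two quantities, and the expected change in the error of
the gradient table equals their difference. Adding the two reduces the analysis
to that of gradient descent. The proof needs only quadratic growth in place of
strong convexity. The same cancellation gives short proofs in both composite
regimes studied by Qian et al.
\end{abstract}

\section{Introduction}

Our subject is the finite-sum problem
\begin{equation}\label{primal}
\min_{x\in\R^d} P(x):=f(x)+\psi(x),\qquad f:=\sum_{i=1}^n\lambda_if_i .
\end{equation}
The weights $\lambda_i$ are positive, each $f_i:\R^d\to\R$ is convex and smooth,
and $\psi$ is proper, closed and convex. We assume that the solution set $\cX^*$
is nonempty, and write $P^*$ for the optimal value and $[x]^*$ for the
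projection of $x$ onto $\cX^*$.

\subsection{SAGA and arbitrary sampling}

SAGA \citep{SAGA} keeps the last computed gradient of each $f_i$ in a table and
uses the table as a control variate. \citet{JacSketch} analyzed it with
importance sampling. \citet{QQR} then allowed the minibatch to have any
distribution that reaches every index, in the arbitrary sampling framework of
\citet{NSync}, and called the method SAGA-AS. Their main result is the linear
rate in the smooth case, restated below as Theorem~\ref{th:main}. All our
references to their paper are to the arXiv version of January 2019.

\subsection{Contributions}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Regime & Factor in \citet{QQR} & Factor here & Result\\
\hline
{\bf Smooth}, $f$ strongly convex & $1-\alpha\mu$ & $1-\alpha\mu$ & \ref{th:main}\\
\hline
{\bf Smooth}, quadratic growth & as in the next row & $1-\alpha\mu$ & \ref{cor:qg}\\
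\hline
{\bf Nonsmooth}, quadratic growth & $\frac{1+\alpha\mu/2}{1+\alpha\mu}$ & $\frac1{1+\alpha\mu}$ & \ref{th:growth}\\
\hline
{\bf Nonsmooth}, $\psi$ strongly convex & $\frac1{1+\alpha\mu}$ & $\frac1{1+\alpha\mu}$ & \ref{th:strong}\\
\hline
\end{tabular}
\caption{Contraction factors of SAGA-AS with stepsize $\alpha$. Our growth
results use one constant $\mu$ for all iterates; see Proposition~\ref{prop:local}.}
\label{tab}
\end{table}

Table~\ref{tab} lists what we prove.

{\bf Smooth case.} We prove the main theorem at full strength by one direct
computation. The stepsize bound is used once, as an inequality between quadratic
forms that serves for fresh and stored gradients alike. The contribution of the
stored gradients then cancels, so there are no coefficients to collect and no
system of conditions to solve. Strong convexity enters only in the last
inequality, where quadratic growth does equally well.

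{\bf Nonsmooth case.} The original composite analysis uses six lemmas and an
external boundedness theorem. We use one lemma, which is the smooth computation
with different constants. Under quadratic growth we halve the iteration bound
and drop the nullspace consistency assumption. We do require a uniform growth
constant, and an example shows that growth on each sublevel set is not enough.

\subsection{Brief review of earlier proofs}

Besides the original proof, the closest work is \citet{GJS}. Their Theorem~5.1
treats general sketching operators and includes SAGA with arbitrary sampling.
It already uses a deterministic Lyapunov function, and they also give a version
under a growth condition. \citet{MG} obtain sharper rates for nonuniform
sampling of a single index. \citet{Unified} and \citet{MURANA} give general
frameworks in which the whole table is refreshed at one common rate. For uniform
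sampling of a single index, short proofs appear in \citet{Bach} and \citet{FL}.
\citet{ZHM} treat that case by bounding delays, and obtain a high-probability
complexity of order $nL/\mu$ up to logarithms.

Our elementary estimates are not new. Splitting the estimator into a fresh part
and a centered stored part goes back to \citet{SVRG} and \citet{SAGA}. Squared
errors of stored gradients appear in the Lyapunov functions of \citet{Hofmann}
and \citet{JacSketch}. The constants $\beta_i$, the Cauchy--Schwarz step that
produces them, and the Lyapunov weights are due to \citet{QQR}. The proximal
estimate in Section~\ref{sec:pfgrowth} is of the kind used by \citet{Lan}, and
we combine it with quadratic growth as \citet{NNG} do for deterministic methods.
Our contribution is the shorter route from these estimates to the theorems.

\section{The Algorithm}

\subsection{Samplings and bias correction}

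Let $S$ be a random subset of $[n]:=\{1,\dots,n\}$. It is a \emph{proper
sampling} if $p_i:=\mathbb{P}(i\in S)>0$ for every $i$. A vector
$\theta_S\in\R^n$ determined by $S$ is \emph{bias-correcting} if
\begin{equation}\label{bc}
\E\big[\theta_S^i1_{(i\in S)}\big]=1,\qquad i\in[n].
\end{equation}
One example is $\theta^i_S=1/p_i$.

\subsection{SAGA-AS}

Fix a stepsize $\alpha>0$, a point $x^0\in\R^d$ and a table
$\bJ^0\in\R^{d\times n}$. With $S_0,S_1,\dots$ independent copies of $S$, the
method is
\begin{align*}
g^k&=\sum_{i=1}^n\lambda_i\bJ^k_{:i}
 +\sum_{i\in S_k}\lambda_i\theta^i_{S_k}\big(\nabla f_i(x^k)-\bJ^k_{:i}\big),\\
x^{k+1}&=\prox^\psi_\alpha(x^k-\alpha g^k),\qquad
\bJ^{k+1}_{:i}=\begin{cases}\nabla f_i(x^k),&i\in S_k,\\ \bJ^k_{:i},&i\notin S_k,\end{cases}
\end{align*}
where $\prox^\psi_\alpha(z):=\arg\min_y\{\psi(y)+\frac1{2\alpha}\|y-z\|^2\}$.
Let $\E_k$ denote expectation given $S_0,\dots,S_{k-1}$. By \eqref{bc},
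$\E_k g^k=\nabla f(x^k)$.

\section{Analysis in the Smooth Case}

Throughout this section $\psi\equiv0$.

\subsection{Main result}

The sampling affects the rate through $p_i$ and
\[
\beta_i:=\E\big[\,|S|\,(\theta_S^i)^2\,1_{(i\in S)}\big]>0 .
\]

\begin{theorem}[{\citealp[Theorem~3.1]{QQR}}]\label{th:main}
Suppose that each $f_i$ is convex and $L_i$-smooth and that $f$ is
$\mu$-strongly convex, with minimizer $x^*$. Run SAGA-AS with any proper
sampling, any bias-correcting vector, and
\begin{equation}\label{step}
\alpha\le\min_i\frac{p_i}{\mu+4L_i\beta_i\lambda_ip_i}.
\end{equation}
For $S$ independent of $(x^k,\bJ^k)$, put
\[
\Psi^k_S:=\|x^k-x^*\|^2+2\alpha|S|\sum_{i\in S}
\frac{\|\theta^i_S\lambda_i(\bJ^k_{:i}-\nabla f_i(x^*))\|^2}{4L_i\beta_ip_i\lambda_i}.
\]
Then $\E[\Psi_S^k]\le(1-\alpha\mu)^k\,\E[\Psi^0_S]$. With equality in
\eqref{step}, we have $\E[\Psi_S^k]\le\epsilon\,\E[\Psi^0_S]$ for
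\[
k\ge\max_i\Big\{\frac1{p_i}+\frac{4L_i\beta_i\lambda_i}{\mu}\Big\}\log\frac1\epsilon .
\]
\end{theorem}

The proof is in Section~\ref{sec:pfmain} of the Supplementary. It also gives the
following, with no change in the constants.

\begin{corollary}\label{cor:qg}
Replace strong convexity by $f(x)-P^*\ge\frac\mu2\|x-[x]^*\|^2$ for all $x$, and
take $x^*=[x^k]^*$ in $\Psi^k_S$. Then Theorem~\ref{th:main} remains true.
\end{corollary}

\subsection{The new proof vs earlier proofs}

The proof measures the errors $u$ of the fresh gradients and $h$ of the stored
gradients by the same quadratic form $N$. If $T$ is the table term of the
Lyapunov function, averaged over $S$, then
\[
\alpha^2\E_k\|g^k\|^2\le N(u)+N(h)-\alpha\mu T,
\qquad
\E_k[\text{change in }T]=N(u)-N(h).
\]
In the sum $N(h)$ disappears, and $-\alpha\mu T$ is exactly the contraction we
want. Smoothness absorbs $2N(u)$, as it absorbs the squared step in gradient
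descent.

This removes three parts of the original argument, which has four lemmas.
\begin{enumerate}
\item \citet{QQR} propagate the stochastic Lyapunov function through a double
sum over pairs of subsets (their Lemma~C.2). We average over $S$ first, and the
table update takes one line.
\item They collect the coefficients of the fresh and stored gradients and solve
two conditions for each index. The same pair appears as inequalities (13) and
(14) of \citet{GJS}, and as the primal and dual contractions of \citet{MG}, in
both cases with weights still to be chosen. We have one inequality, and it is
\eqref{step} rearranged.
\item They average strong monotonicity with cocoercivity (their Lemma~C.4). We
apply one textbook inequality for smooth convex functions and are left with the
objective gap. This is why Corollary~\ref{cor:qg} needs no second analysis.
\end{enumerate}

\section{Analysis in the Composite Case}

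We now allow a general $\psi$. Nothing in this section is needed for
Theorem~\ref{th:main}.

\subsection{Assumptions}

We work in the setting of \citet[Section~4]{QQR}. Thus
$f_i(x)=\phi_i(\bA_i^\top x)$, where $\bA_i\in\R^{d\times m}$ and $\phi_i$ is
convex and $1/\gamma$-smooth. The sampling is proper, $\theta^i_S=1/p_i$, and
$v_1,\dots,v_n>0$ satisfy the expected separable overapproximation
\begin{equation}\label{eso}
\E\Big\|\sum_{i\in S}\bA_iz_i\Big\|^2\le\sum_{i=1}^np_iv_i\|z_i\|^2
\qquad\text{for all }z_1,\dots,z_n\in\R^m .
\end{equation}
The table starts from $\bJ^0_{:i}=\bA_ia_i^0$. Hence $\bJ^k_{:i}=\bA_ia^k_i$,
where $a_i^{k+1}$ equals $\nabla\phi_i(\bA_i^\top x^k)$ for $i\in S_k$ and
$a_i^k$ otherwise. For $x^*\in\cX^*$ let
\[
T^k:=\sum_{i=1}^n\frac{\alpha\gamma\lambda_i}{2p_i}
\big\|a_i^k-\nabla\phi_i(\bA_i^\top x^*)\big\|^2 .
\]
Section~\ref{sec:setup} shows that $T^k$ does not depend on the choice of $x^*$.

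\subsection{Linear convergence under quadratic growth}

\begin{assumption}[Uniform growth]\label{ass:growth}
There is a constant $\mu>0$ such that, almost surely,
$P(x^k)-P^*\ge\frac\mu2\|x^k-[x^k]^*\|^2$ for all $k\ge1$.
\end{assumption}

This holds, in particular, if $P$ grows quadratically on the domain of $\psi$.

\begin{theorem}\label{th:growth}
Let $f$ be $L$-smooth, let Assumption~\ref{ass:growth} hold, and let
\[
\alpha\le\min\Big\{\frac23\min_i\frac{p_i}{\mu+4v_i\lambda_i/\gamma},\ \frac1{3L}\Big\}.
\]
Then $\Psi^k:=\|x^k-[x^k]^*\|^2+T^k$ satisfies
$\E[\Psi^k]\le(1+\alpha\mu)^{-k}\Psi^0$.
\end{theorem}

The Lyapunov function and stepsizes are those of Theorem~4.4 of \citet{QQR}.
The resulting bound of $(1+\frac1{\alpha\mu})\log\frac1\epsilon$ iterations is
half of theirs. Their statement assumes growth only on each sublevel set, and
their proof obtains $\mu$ from almost sure boundedness of $P(x^k)$. That bound
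depends on the sample path, however, and the weaker hypothesis does not suffice.

\begin{proposition}\label{prop:local}
There is an instance of the above setting, with a unique minimizer $x^*$ and
quadratic growth on every sublevel set, for which $\E\|x^k-x^*\|^2$ does not
decay geometrically for any $\alpha>0$.
\end{proposition}

\subsection{Linear convergence for a strongly convex regularizer}

\begin{theorem}\label{th:strong}
Let $\psi$ be $\mu$-strongly convex, let $c\ge\frac12$, and let
\[
\alpha\le\min_i\frac{p_i}{\mu+4cv_i\lambda_i/\gamma}.
\]
Then $\Psi^k:=\|x^k-x^*\|^2+T^k/c$ satisfies
$\E[\Psi^k]\le(1+\alpha\mu)^{-k}\Psi^0$.
\end{theorem}

The case $c=\frac34$ is Theorem~4.6 of \citet{QQR}.

\newpage
\appendix
\begin{center}\large\bf SUPPLEMENTARY MATERIAL\end{center}

We quote one textbook fact \citep[Theorem~2.1.5]{Nesterov}. If $\phi$ is convex
and $L$-smooth, then
\begin{equation}\label{smooth}
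\tfrac1{2L}\|\nabla\phi(y)-\nabla\phi(x)\|^2\le
D_\phi(y,x):=\phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x}\le\tfrac L2\|y-x\|^2 .
\end{equation}
In the proofs we drop the index $k$, write $+$ for $k+1$, and set $e:=x-x^*$.

\section{Smooth Case: Proof of Theorem~\ref{th:main}}\label{sec:pfmain}

\begin{proof}
Let $u_i:=\nabla f_i(x)-\nabla f_i(x^*)$ and $h_i:=\bJ_{:i}-\nabla f_i(x^*)$.
For vectors $z=(z_1,\dots,z_n)$ define
\[
Wz:=\alpha\sum_{i\in S_k}\lambda_i\theta^i_{S_k}z_i,\qquad
N(z):=\sum_{i=1}^n\frac{\alpha\lambda_i}{2L_i}\|z_i\|^2,\qquad
T(z):=\sum_{i=1}^n\frac{\alpha\lambda_i}{2L_ip_i}\|z_i\|^2 .
\]
By the definition of $\beta_i$, the mean of $\Psi^k_S$ over $S$ is
$V:=\|e\|^2+T(h)$.

Apply Cauchy--Schwarz to the $|S_k|$ terms of $Wz$, and then \eqref{step} in the
form $4\alpha L_i\beta_i\lambda_i\le1-\alpha\mu/p_i$:
\begin{equation}\label{form}
2\E_k\|Wz\|^2\le2\alpha^2\sum_{i=1}^n\beta_i\lambda_i^2\|z_i\|^2
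\le N(z)-\alpha\mu T(z).
\end{equation}
Since $\nabla f(x^*)=0$, \eqref{bc} gives $\alpha g=Wu-(Wh-\E_kWh)$. Centering
does not increase a second moment, so
\begin{equation}\label{sum}
\alpha^2\E_k\|g\|^2\le2\E_k\|Wu\|^2+2\E_k\|Wh\|^2\le N(u)+N(h)-\alpha\mu T(h).
\end{equation}
The table update replaces $h_i$ by $u_i$ with probability $p_i$, so
\begin{equation}\label{diff}
\E_kT(h^+)=N(u)-N(h)+T(h).
\end{equation}
Finally, \eqref{smooth} for the $f_i$ gives $N(u)\le\alpha D_f(x^*,x)$. Expand
$\|e-\alpha g\|^2$ and add \eqref{sum} and \eqref{diff}:
\begin{align*}
\E_kV^+&\le\|e\|^2-2\alpha\ip{\nabla f(x)}{e}+2N(u)+(1-\alpha\mu)T(h)\\
&\le\|e\|^2-2\alpha\big(f(x)-f(x^*)\big)+(1-\alpha\mu)T(h)\ \le\ (1-\alpha\mu)V,
\end{align*}
where the last step is $f(x)-f(x^*)\ge\frac\mu2\|e\|^2$. Take expectations and
iterate. The iteration count follows from $0<1-\alpha\mu\le\exp(-\alpha\mu)$.
\end{proof}

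\begin{proof}[Proof of Corollary~\ref{cor:qg}]
If $x$ is also a minimizer, then $N(u)\le\alpha D_f(x^*,x)=0$. So each
$\nabla f_i$ is constant on $\cX^*$, and $h$ does not depend on $x^*$. Run the
step above with $x^*=[x]^*$, and use $\|x^+-[x^+]^*\|\le\|x^+-[x]^*\|$.
\end{proof}

\section{Nonsmooth Case: Proofs of Theorems~\ref{th:growth} and~\ref{th:strong}}

\subsection{A lemma}\label{sec:setup}

Keep $N$ and $T$, with $L_i=1/\gamma$, and now let
\begin{gather*}
u_i:=\nabla\phi_i(\bA_i^\top x)-\nabla\phi_i(\bA_i^\top x^*),\qquad
h_i:=a_i-\nabla\phi_i(\bA_i^\top x^*),\\
Wz:=\alpha\sum_{i\in S_k}\frac{\lambda_i}{p_i}\bA_iz_i .
\end{gather*}
Then $T^k=T(h)$, identity \eqref{diff} still holds, and
$\alpha(g-\nabla f(x^*))=Wu-(Wh-\E_kWh)$. Applying \eqref{smooth} to the
$\phi_i$ gives
\begin{equation}\label{Nu}
N(u)\le\alpha D_f(x^*,x)\qquad\text{and}\qquad N(u)\le\alpha D_f(x,x^*).
\end{equation}
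If $x\in\cX^*$, then $-\nabla f(x)\in\partial\psi(x)$, so
$D_f(x^*,x)\le P(x^*)-P(x)=0$ and $u=0$. Thus $h$ and $T^k$ do not depend on the
choice of $x^*$.

\begin{lemma}\label{lem}
If $c>0$ and $\alpha(\mu+4cv_i\lambda_i/\gamma)\le p_i$ for all $i$, then
\[
\E_k\big[c\alpha^2\|g-\nabla f(x^*)\|^2+(1+\alpha\mu)T(h^+)\big]\le T(h)+2N(u).
\]
\end{lemma}

\begin{proof}
By \eqref{eso} and the hypothesis,
\[
2c\,\E_k\|Wz\|^2\le2c\alpha^2\sum_{i=1}^n\frac{v_i\lambda_i^2}{p_i}\|z_i\|^2
\le N(z)-\alpha\mu T(z).
\]
As in \eqref{sum}, this yields
\[
c\alpha^2\E_k\|g-\nabla f(x^*)\|^2\le N(u)+N(h)-\alpha\mu\big(T(u)+T(h)\big).
\]
Each $h_i^+$ is $u_i$ or $h_i$, so $T(u)+T(h)\ge T(h^+)$. Now add \eqref{diff}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:growth}}\label{sec:pfgrowth}

Take $x^*=[x]^*$ and $s:=x^+-x$. The point $x^+$ minimizes the $2$-strongly
convex function $y\mapsto2\alpha\psi(y)+2\alpha\ip gy+\|y-x\|^2$. Comparison
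with $y=x^*$ gives
\[
\|x^+-x^*\|^2+2\alpha\big(\psi(x^+)-\psi(x^*)\big)
\le\|e\|^2-\|s\|^2-2\alpha\ip{g}{e+s}.
\]
By \eqref{smooth} and $\alpha L\le\frac13$,
\[
2\alpha\big(f(x^+)-f(x^*)\big)
\le2\alpha\big(f(x)-f(x^*)\big)+2\alpha\ip{\nabla f(x)}s+\tfrac13\|s\|^2 .
\]
Add these two inequalities. The terms containing $s$ are
\[
-\tfrac23\|s\|^2-2\alpha\ip{g-\nabla f(x)}s\le\tfrac32\alpha^2\|g-\nabla f(x)\|^2 .
\]
Since $\E_kg=\nabla f(x)$, we have
$\E_k\|g-\nabla f(x)\|^2\le\E_k\|g-\nabla f(x^*)\|^2$. Using
Assumption~\ref{ass:growth} on the left-hand side, we obtain
\[
(1+\alpha\mu)\,\E_k\|x^+-[x^+]^*\|^2
\le\|e\|^2-2\alpha D_f(x^*,x)+\tfrac32\alpha^2\E_k\|g-\nabla f(x^*)\|^2 .
\]
The stepsize satisfies the hypothesis of Lemma~\ref{lem} with $c=\frac32$.
Adding the inequality of that lemma and using \eqref{Nu} gives
$(1+\alpha\mu)\E_k\Psi^{k+1}\le\Psi^k$. \qed

\subsection{Proof of Theorem~\ref{th:strong}}

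The map $\prox^\psi_\alpha$ is the inverse of the $(1+\alpha\mu)$-strongly
monotone operator $I+\alpha\partial\psi$, so it is
$(1+\alpha\mu)^{-1}$-Lipschitz. It sends $x^*-\alpha\nabla f(x^*)$ to $x^*$.
The two bounds in \eqref{Nu} sum to
$2N(u)\le\alpha\ip{\nabla f(x)-\nabla f(x^*)}e$. Therefore
\begin{align*}
(1+\alpha\mu)\,\E_k\|x^+-x^*\|^2&\le\E_k\big\|e-\alpha(g-\nabla f(x^*))\big\|^2\\
&\le\|e\|^2-4N(u)+\alpha^2\E_k\|g-\nabla f(x^*)\|^2 .
\end{align*}
Add the inequality of Lemma~\ref{lem} divided by $c$. As $2/c\le4$, we get
$(1+\alpha\mu)\E_k\Psi^{k+1}\le\Psi^k$. \qed

\section{Proof of Proposition~\ref{prop:local}}

Take $d=m=1$, $n=2$, $\lambda_i=\bA_i=v_i=\gamma=1$ and $\psi=f_2=0$, and let
$f_1'(x)=\min\{x,1\}$ with $f_1(0)=0$. Then $P(x)=x^2/2$ for $x\le1$ and
$P(x)=x-\frac12$ for $x\ge1$. The only minimizer is $0$, and $P$ grows
quadratically on each sublevel set.

Sample one index uniformly, and start from $x^0=0$ and $\bJ^0=(1,0)$. The second
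table entry stays $0$; call the first one $J$. Drawing index $2$ gives $g=J$.
Drawing index $1$ gives $g=2f_1'(x)-J$ and resets $J$ to $f_1'(x)$.

Fix $\alpha>0$ and let $r$ be a large integer. Call $r$ draws of index $2$
followed by one draw of index $1$ a block. With probability $4^{-r-1}$ the run
begins with two blocks. After the first, $J=-\alpha r$ and $x=O(r)$. After the
second, $x=\alpha^2r^2+O(r)$ and $J=1$. From then on, while $x\ge1$, either draw
gives $g=1$ and leaves $J=1$. So $x^k\ge1$ at
$k=2r+2+\lfloor\alpha r^2/2\rfloor$, and hence $\E|x^k|^2\ge4^{-r-1}$. Since $k$
is of order $r^2$, no bound $\E|x^k|^2\le Cq^k$ with $q<1$ can hold. \qed

\end{document}
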